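# THE MEMORY OF SCALAR GATED ORTHOGONAL RECURRENT NETWORKS: A THREE-QUARTERS LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An orthogonal recurrent network with bounded weights can recall all $T$ bits of its input. The Scalar Gated Orthogonal Recurrent Neural Network (SGORNN) adds a scalar residual gate to such a network. We ask how much of this memory survives the gate, and we determine the answer up to constant factors. Memory is measured by the total variance of the input bits that linear readouts of the final state can explain. The width is unrestricted, and the product of the input and readout norms is at most $\mathcal C\ge1$. For any fixed gates that sum to one, the capacity of a ReLU cell is $\Theta(\min\{T,\sqrt{\mathcal C}\,T^{3/4}\})$, and no other 1-Lipschitz activation improves this order. The capacity of a linear cell is only $\Theta(\min\{T,\sqrt{T\log(\mathcal CT)}\})$. Behind a scalar gate, nonlinearity therefore increases memory by a power of $T$. Retaining a constant fraction of the input requires a norm of order $\sqrt T$ with ReLU and an exponential norm without it. If the readouts are limited by noise instead of by their norm, the optimal exponent is $2/3$.

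## 1 INTRODUCTION

Orthogonal recurrent matrices preserve information. They keep gradients under control (Arjovsky et al., 2016), and they give linear networks a memory that grows in proportion to their size (White et al., 2004). Scalar gates are a second device for long sequences, in which each new state is averaged with the previous one (Kusupati et al., 2019). SGORNN uses both devices (Anonymous, n.d.).

The two devices interfere. An orthogonal shift register keeps its inputs apart by moving each one to a new location at every step. A gate blurs this motion, so that after $k$ steps an input is spread over about $\sqrt k$ locations. This suggests that only about $\sqrt T$ numbers can be recovered from a sequence of length $T$. We show that this estimate is nearly right for linear cells but wrong for ReLU cells, whose exponent is $3/4$.

Our measure is the memory capacity of Jaeger (2002), with a bound on the weights in place of a bound on the width. Known general bounds for nonlinear networks grow with the width (Jaeger, 2002; Dambre et al., 2012; Gonon et al., 2020; Ballarin et al., 2025), so they give no information here. The closest analyses concern orthogonal and other linear networks under noise (White et al., 2004; Ganguli et al., 2008) and linear leaky networks in continuous time (Hermans & Schrauwen, 2010). Nonlinearity is usually found to reduce memory (Dambre et al., 2012). Toyoizumi (2012) showed that it can help by correcting errors in each time step. The advantage we find has a different source, and it occurs in networks that never amplify a difference between two states.

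In summary, we prove a width-independent limit on the memory of every gated nonexpansive network, and we construct a ReLU SGORNN that attains it. To our knowledge, neither this limit nor a polynomial separation from linear gated networks was known.

Section 2 defines the capacity and states the results. Section 3 compares the architectures, and Section 4 concludes. All proofs are in Appendix A.

## 2 MEMORY CAPACITY OF SGORNN

Let $\xi_1,\dots,\xi_T$ be independent uniform signs, and let $\mathbf x_t=(1,\xi_t)^\top/\sqrt2$. The constant coordinate absorbs the bias. A *cell* computes

$$\mathbf h_t=\alpha\,\sigma(\mathbf W\mathbf x_t+\mathbf U\mathbf h_{t-1})+\beta\,\mathbf h_{t-1},\qquad \mathbf h_0=\mathbf 0, \tag{1}$$

where $\mathbf U$ is orthogonal and $\alpha,\beta\in(0,1)$. The *score* of a readout $\mathbf v$ on bit $j$ is the variance it explains:

$$s_j(\mathbf v)=1-\mathbb E(\xi_j-\mathbf v^\top\mathbf h_T)^2 .$$

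For a given activation, gates and length, the *memory capacity* is

$$\mathcal M=\sup\ \sum_{j=1}^T\ \max_{\|\mathbf v\|\le R_{\mathbf v}}s_j(\mathbf v). \tag{2}$$

The supremum runs over all widths, all orthogonal $\mathbf U$, and all $\mathbf W,R_{\mathbf v}$ with $\|\mathbf W\|_FR_{\mathbf v}\le\mathcal C$. Since $\|\mathbf x_t\|=1$, this $\mathcal C$ is the norm product used in the SGORNN paper. Clearly $\mathcal M\le T$. Unmarked norms are Euclidean or spectral.

The SGORNN paper bounds gradients under the condition $\beta\le1-\alpha$, and trains under the stronger condition $\beta\le1-2\alpha$. We treat both, and we use none of that paper's theorems. Put

$$\Phi=\min\{\alpha\mathcal CT,\ (\alpha\mathcal C)^{1/2}T^{3/4}\}. \tag{3}$$

### 2.1 Upper Bound

Let $\mathbf m_j=\mathbb E[\xi_j\mathbf h_T]$. This vector is the linear trace that bit $j$ leaves in the final state. The gate forces neighboring bits to leave similar traces.

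**Theorem 1** *Let $\alpha+\beta\le1$ and $\|\mathbf U\|\le1$. Let $\sigma$ be any 1-Lipschitz map with $\sigma(\mathbf 0)=\mathbf 0$. Then*

$$\sum_{j=1}^{T-1}(T-j)\,\|\mathbf m_{j+1}-\mathbf m_j\|^2\le\frac{9\alpha^2\|\mathbf W\|_F^2\,T}{\beta}, \tag{4}$$

*and $\mathcal M\le19\beta^{-1/4}\Phi$. If $\beta\le1-2\alpha$, then also $\mathcal M\le2\mathcal C$.*

The proof, in Appendix A.1, moves one bit to the front of the sequence. This shifts all earlier bits by one position, but changes the final state by only about two steps of the recurrence. These steps are short on average because Equation 1 is a noisy Krasnoselskii–Mann iteration. The energy inequality we use for that iteration is classical (Bauschke & Combettes, 2017).

### 2.2 ReLU Cells

**Theorem 2** *There are absolute constants $c,m_0>0$ such that, for ReLU and $\beta=1-\alpha$,*

$$\mathcal M\ge c\min\{\Phi,\alpha T\}$$

*whenever this minimum is at least $m_0$.*

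For fixed $\alpha$, large $T$ and every $\mathcal C\ge1$, Theorems 1 and 2 give

$$\mathcal M=\Theta\big(\min\{T,\sqrt{\mathcal C}\,T^{3/4}\}\big). \tag{5}$$

If $\alpha\le1/2$ and $m_0\le\Phi\le\alpha T$, they also give the dependence on $\alpha$ up to absolute constants.

The cell in Theorem 2 stores one number for each block of $K$ consecutive inputs in a fixed fraction of the sequence. For constant $\alpha$ and $\mathcal C$, the block length is of order $T^{1/4}$. Timers mark the blocks, a router sends a running average of the input to the current block's latch, and the latch holds what it receives. Each timer and each latch is a pair of ReLU units in a rotated basis.

Connecting the average directly to $N$ latches would weaken it by a factor $\sqrt N$. The router avoids this loss by using a Hadamard code, as in code-division multiplexing. Vardi et al. (2022) exploit a related effect of nonlinearities on flat sign matrices. The construction is in Appendix A.2.

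### 2.3 Linear Cells

**Theorem 3** *Fix $\alpha\in(0,1)$, let $\beta=1-\alpha$, and let $\sigma$ be the identity. For large $T$ and every $\mathcal C\ge1$,*

$$\mathcal M=\Theta\big(\min\{T,\sqrt{T\log(\mathcal CT)}\}\big),$$

*with constants that depend only on $\alpha$.*

The eigenvalues of $\beta\mathbf I+\alpha\mathbf U$ lie on a circle tangent to the unit circle at $1$, so only slow oscillations persist. The same circle governs mean-based reconstruction from a deletion channel (De et al., 2017; Nazarov & Peres, 2017). Appendix A.3 contains the proof.

### 2.4 Noisy Readouts

Memory is also commonly limited by noise. Define $\mathcal N$ as in Equation 2, but with $\|\mathbf W\|_F\le G$, with unrestricted readouts, and with independent standard Gaussian noise added to each coordinate of $\mathbf h_T$.

**Corollary 1** *Let $\Psi=\min\{(\alpha G)^2T,(\alpha GT)^{2/3}\}$. In the setting of Theorem 1, $\mathcal N\le23\beta^{-1/3}\Psi$. Theorems 2 and 3 hold with $(\mathcal N,\Psi,G)$ in place of $(\mathcal M,\Phi,\mathcal C)$.*

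This follows from the same estimates and constructions, as shown in Appendix A.4.

## 3 COMPARISON OF ARCHITECTURES

Table 1 collects the proved rates. Its first row is the ungated case $\alpha=1$, $\beta=0$. There, two cyclic shift registers of length $T$ store $\sigma(\xi_t)$ and $\sigma(-\xi_t)$, and their difference returns every bit with $\mathcal C=2\sqrt2$.

Table 1: Memory capacity as $T\to\infty$, for fixed gates, fixed $\mathcal C,G\ge3$, and unrestricted width.

| Orthogonal cell | Bounded readouts | Noisy readouts |
|---|---|---|
| No gate, ReLU | $T$ | $\Theta(T)$ |
| $\beta=1-\alpha$, ReLU | $\Theta(T^{3/4})$ | $\Theta(T^{2/3})$ |
| $\beta=1-\alpha$, linear | $\Theta(\sqrt{T\log T})$ | $\Theta(\sqrt{T\log T})$ |
| $\beta\le1-2\alpha$, either activation | $O(1)$ | $O(1)$ |

The results can also be read as the price of a capacity proportional to $T$. The required norm $\mathcal C$ is constant without a gate, $\Theta(\sqrt T)$ for a gated ReLU cell, and $e^{\Theta(T)}$ for a gated linear cell.

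The bound $\mathcal M\le2\mathcal C$ behind the last row is uniform in $\alpha$. Thus $\beta=1-2\alpha$ and $\beta=1-\alpha$ behave very differently on long sequences, even when $\alpha$ is small.

## 4 CONCLUSIONS

At bounded norm, a fixed scalar gate reduces the memory of an orthogonal network from $T$ to order $T^{3/4}$. ReLU attains this order, while linear cells fall short by a power of $T$.

These results concern what a cell can represent at a prescribed final time. The constants in Theorem 2 are poor, and we make no claim that training finds the construction. Our lower bounds use general orthogonal matrices, while the upper bounds apply to every parameterization of $\mathbf U$. The exact capacity when $\alpha\to0$ and $\Phi\gg\alpha T$ remains open.

## REFERENCES

Anonymous. SGORNN: Combining scalar gates and orthogonal constraints in recurrent networks. Manuscript under double-blind review, n.d.

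M. Arjovsky, A. Shah, and Y. Bengio. Unitary evolution recurrent neural networks. *ICML*, 2016.

G. Ballarin, L. Grigoryeva, and J.-P. Ortega. Memory capacity of nonlinear recurrent networks: Is it informative? arXiv:2502.04832, 2025.

H. Bauschke and P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2nd edition, 2017.

J. Dambre, D. Verstraeten, B. Schrauwen, and S. Massar. Information processing capacity of dynamical systems. *Scientific Reports*, 2012.

A. De, R. O'Donnell, and R. Servedio. Optimal mean-based algorithms for trace reconstruction. *STOC*, 2017.

E. Egerváry. On the contractive linear transformations of $n$-dimensional vector space. *Acta Sci. Math. (Szeged)*, 1954.

M. Emami, M. Sahraee-Ardakan, S. Rangan, and A. Fletcher. Input-output equivalence of unitary and contractive RNNs. *NeurIPS*, 2019.

S. Ganguli, D. Huh, and H. Sompolinsky. Memory traces in dynamical systems. *PNAS*, 2008.

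L. Gonon, L. Grigoryeva, and J.-P. Ortega. Memory and forecasting capacities of nonlinear recurrent networks. arXiv:2004.11234, 2020.

M. Hermans and B. Schrauwen. Memory in linear recurrent neural networks in continuous time. *Neural Networks*, 2010.

H. Jaeger. Short term memory in echo state networks. GMD Report 152, 2002.

A. Kusupati, M. Singh, K. Bhatia, A. Kumar, P. Jain, and M. Varma. FastGRNN: A fast, accurate, stable and tiny kilobyte sized gated recurrent neural network. arXiv:1901.02358, 2019.

F. Nazarov and Y. Peres. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. *STOC*, 2017.

T. Toyoizumi. Nearly extensive sequential memory lifetime achieved by coupled nonlinear neurons. *Neural Computation*, 2012.

G. Vardi, O. Shamir, and N. Srebro. The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233, 2022.

O. White, D. Lee, and H. Sompolinsky. Short-term memory in orthogonal neural networks. *Physical Review Letters*, 2004.

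## A PROOFS OF THE THEOREMS AND THE COROLLARY

### A.1 Proof of Theorem 1

We first prove Equation 4. Put $a=\alpha\|\mathbf W\|_F$, and let $F_+,F_-$ be the state updates for the two input signs. Both are $(\alpha+\beta)$-Lipschitz, and

$$\|F_\pm(\mathbf 0)\|\le a,\qquad \|F_+(\mathbf h)-F_-(\mathbf h)\|\le2a .$$

Their mean $\bar F$ has the form $\beta I+(1-\beta)A$ with $A$ 1-Lipschitz. For two states $\mathbf h,\mathbf h'$, write $\Delta=\mathbf h-\mathbf h'$ and $\Delta_A=A(\mathbf h)-A(\mathbf h')$, and put $\mathbf e=(1-\beta)(\Delta_A-\Delta)$. Then $\bar F(\mathbf h)-\bar F(\mathbf h')=\Delta+\mathbf e$, and

$$\|\Delta+\mathbf e\|^2=\beta\|\Delta\|^2+(1-\beta)\|\Delta_A\|^2-\frac{\beta}{1-\beta}\|\mathbf e\|^2\le\|\Delta\|^2-\frac\beta{1-\beta}\|\mathbf e\|^2. \tag{6}$$

Let $\bar{\mathbf h}_t=\bar F^t(\mathbf 0)$. Each step of this sequence has length at most $a$. We have $\mathbf h_t=\bar F(\mathbf h_{t-1})+\mathbf n_t$, where $\|\mathbf n_t\|\le a$ and $\mathbf n_t$ has mean zero given $\xi_1,\dots,\xi_{t-1}$.

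The difference $\Delta_t=\mathbf h_t-\bar{\mathbf h}_t$ therefore satisfies $\Delta_t=\Delta_{t-1}+\mathbf e_t+\mathbf n_t$, where $\mathbf e_t$ is the vector $\mathbf e$ for the pair $\mathbf h_{t-1},\bar{\mathbf h}_{t-1}$. By Equation 6,

$$\mathbb E\|\Delta_t\|^2\le\mathbb E\|\Delta_{t-1}\|^2-\frac\beta{1-\beta}\mathbb E\|\mathbf e_t\|^2+a^2 .$$

Summing over $t$ and using $\mathbb E\,\mathbf e_t^\top\mathbf n_t=0$ gives

$$\sum_{t=1}^T\mathbb E\|\mathbf e_t+\mathbf n_t\|^2\le\frac{1-\beta}{\beta}a^2T+a^2T=\frac{a^2T}\beta. \tag{7}$$

Fix $k\le T$, and let $\mathbf h'_t$ be the states on the permuted input

$$(\xi_k,\xi_1,\dots,\xi_{k-1},\xi_{k+1},\dots,\xi_T).$$

Since $\|\mathbf h'_1-\mathbf h_0\|\le a$, we have $\|\mathbf h'_k-\mathbf h_{k-1}\|\le a$. The two inputs agree after time $k$, so

$$\|\mathbf h'_T-\mathbf h_T\|\le\|\mathbf h'_k-\mathbf h_k\|\le a+\|\mathbf h_k-\mathbf h_{k-1}\|\le2a+\|\mathbf e_k+\mathbf n_k\| .$$

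For $j<k$ we have $\mathbb E[\xi_j\mathbf h'_T]=\mathbf m_{j+1}$. Bessel's inequality gives

$$\sum_{j<k}\|\mathbf m_{j+1}-\mathbf m_j\|^2\le\mathbb E\big(2a+\|\mathbf e_k+\mathbf n_k\|\big)^2 .$$

Now sum over $k$. By Minkowski's inequality and Equation 7, the total is at most $(2a\sqrt T+a\sqrt{T/\beta})^2\le E$, where $E=9a^2T/\beta$. This is Equation 4.

The next lemma converts this estimate into a bound on scores.

**Lemma 1** *Let $I\subseteq\{1,\dots,T\}$. Suppose the matrix $\mathbf M=(\mathbf m_j)_{j\in I}$ is within Frobenius distance $\delta$ of a matrix of rank at most $r$. Then any readouts $\mathbf V=(\mathbf v_j)_{j\in I}$ satisfy*

$$\sum_{j\in I}s_j(\mathbf v_j)\le r+2\delta\|\mathbf V\|_F .$$

*Proof.* Let $\mathbf P$ project onto the row space of the approximating matrix, so that $\|\mathbf M(\mathbf I-\mathbf P)\|_F\le\delta$. Put $\mathbf A=\mathbf V^\top\mathbf M$. Since $s_j(\mathbf v)=2\mathbf v^\top\mathbf m_j-\mathbb E(\mathbf v^\top\mathbf h_T)^2$, Bessel's inequality bounds the sum of scores by

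$$2\operatorname{tr}\mathbf A-\|\mathbf A\|_F^2\le2\operatorname{tr}(\mathbf{AP})-\|\mathbf{AP}\|_F^2+2\delta\|\mathbf V\|_F .$$

The first two terms on the right equal $\operatorname{rank}\mathbf P-\|\mathbf{AP}-\mathbf P\|_F^2$. ∎

Changing bit $j$ changes $\mathbf h_T$ by at most $2a(\alpha+\beta)^{T-j}$. Hence

$$\|\mathbf m_j\|\le a(\alpha+\beta)^{T-j}. \tag{8}$$

Since $s_j(\mathbf v)\le2\mathbf v^\top\mathbf m_j$, this gives $\mathcal M\le2\alpha\mathcal CT$. It also gives $\mathcal M\le2\mathcal C$ when $\alpha+\beta\le1-\alpha$.

It remains to treat $\alpha\mathcal C\ge T^{-1/2}$, where $\Phi=(\alpha\mathcal C)^{1/2}T^{3/4}\ge\sqrt T$. Partition the positions into the intervals

$$I_n=\{j\ge1:\ n\le T+1-j<2n\},\qquad n=1,2,4,\dots,\quad n\le T .$$

By Equation 4, the squared increments of $\mathbf m_j$ inside $I_n$ sum to at most $E/n$. For $\kappa>0$, cut $I_n$ into consecutive blocks of length $\lceil\kappa\rceil$, the last possibly shorter. Replace each column by the first column of its block. By Cauchy–Schwarz, Lemma 1 applies with

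$$r\le1+n/\kappa,\qquad \delta\le\kappa\sqrt{E/n}. \tag{9}$$

The total score on $I_n$ is at most $1+n/\kappa+2\kappa R_{\mathbf v}\sqrt E$. Optimizing $\kappa$ bounds this by

$$1+2\sqrt{6n}\,(\alpha\mathcal C)^{1/2}(T/\beta)^{1/4}.$$

Summing over $n$ gives $\mathcal M\le1+\log_2T+17\beta^{-1/4}\Phi\le19\beta^{-1/4}\Phi$. ∎

### A.2 Proof of Theorem 2

Here $\sigma$ is ReLU, $\beta=1-\alpha$, and all implied constants are absolute. The theorem will follow from this construction.

**Proposition 1** *There are absolute constants $C_0,C_1$ with the following property. For every integer $K$ with $C_0/\alpha\le K\le T/C_0$, there are a cell, disjoint intervals $B_1,\dots,B_N$ of length $K$ with $N\ge T/(10K)$, and vectors $\mathbf v_j^*$ such that*

$$\|\mathbf W\|_F\le\frac{C_1}{\sqrt\alpha}\Big(1+\frac{\sqrt T}K\Big),\qquad\|\mathbf v_j^*\|\le\frac{C_1}{\sqrt{\alpha K}}, \tag{10}$$

*and such that $Y_j=\mathbf v_j^{*\top}\mathbf h_T$ satisfies*

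$$0\le Y_j\le2,\qquad\sum_{i\in B_j}\mathbb E[\xi_iY_j]\ge\frac{\sqrt K}{100}. \tag{11}$$

*Proof.* Put $\varepsilon=10^{-4}$, $w=\lceil\varepsilon K\rceil$ and $\delta=6\beta^w$. For large $C_0$,

$$w\le2\varepsilon K,\qquad\delta\le\varepsilon^2,\qquad 2/(\alpha K)\le\varepsilon,\qquad\alpha w\ge300 .$$

Let $N$ be the largest integer at most $T/(4K)$ for which $N+1$ is a power of two. Then $N\ge T/(10K)$. Set $\tau_j=\lceil T/2\rceil+jK$ for $0\le j\le N$, and $B_j=(\tau_{j-1},\tau_j]$. Note that $\tau_N<T$.

**Step 1: building blocks.** All variables start at zero. A *drive* at time $t$ is a linear function of $\mathbf x_{t+1}$ and of other variables at time $t$.

Write $a=\mathsf S_\mu d$ for the solution of $a_{t+1}=(1-\mu)a_t+\mu d_t$, and put $\mathsf S=\mathsf S_\alpha$. The filter $\mathsf S$ preserves nonnegativity and increases neither the supremum norm nor the $\ell_1$ norm. If $0\le d\le1$, telescoping over any interval $B$ gives

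$$\Big|\sum_{t\in B}(\mathsf Sd)_t-\sum_{t\in B}d_t\Big|\le1/\alpha. \tag{12}$$

A *unit* with leak $\lambda\in(0,1]$ and drive $d$ obeys

$$a_{t+1}=\beta a_t+\alpha\sigma\big((1-\lambda)a_t+\lambda d_t\big).$$

If $d\ge0$, then $a=\mathsf S_{\alpha\lambda}d$. A *plain* unit has $\lambda=1$ and computes $\mathsf S\sigma(d)$ for any $d$.

A *pair* with parameter $\nu\in(0,1/2]$ consists of two neurons, whose states are the coefficients of a vector in the orthonormal basis

$$\mathbf f=(\sqrt\nu,-\sqrt{1-\nu}),\qquad\mathbf f'=(\sqrt{1-\nu},\sqrt\nu).$$

We write this vector as $(p/\kappa,q)$, where $\kappa=\sqrt{\nu/(1-\nu)}$. Given a leak $\lambda\in[0,1]$ and two drives $d$ and $\psi\ge0$, its preactivation is $(\tilde p_t/\kappa,\psi_t)$ with $\tilde p_t=(1-\lambda)p_t+\lambda d_t$.

Put $\ell_t=(1-\nu)\tilde p_t+\nu\psi_t$. The two neurons receive $\sqrt{1-\nu}\,(\tilde p_t-\psi_t)$ and $\ell_t/\sqrt\nu$. If $\tilde p_t\ge\psi_t$, ReLU changes neither number. Otherwise it returns the vector $(\sigma(\ell_t)/\kappa,\sigma(\ell_t))$. Both cases are described by

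$$n_t=\min\{\psi_t,\sigma(\ell_t)\},\qquad p_{t+1}=\beta p_t+\alpha\max\{\tilde p_t,n_t\},\qquad q=\mathsf Sn. \tag{13}$$

In particular, $p_t\ge0$ and $0\le n_t\le\psi_t$.

**Step 2: a running average.** Take units $u^\pm$ with leak $1/(\alpha K)$ and drives $\sqrt K(1\pm\xi_{t+1})/16$. Their difference is

$$\zeta_t=\frac1{8\sqrt K}\sum_{i\le t}(1-1/K)^{t-i}\xi_i,\qquad\text{so that}\quad\mathbb E\zeta_t^2\le1/64 .$$

Let $y_t=\sigma(\zeta_t+\frac12)-\sigma(\zeta_t-\frac12)\in[0,1]$. Then $z=\mathsf Sy\in[0,1]$ is the difference of two plain units.

Let $i\le t$ lie in the same block. The coefficient of $\xi_i$ in $\zeta_t$ lies in $[1/(8e\sqrt K),1/8]$. By Chebyshev's inequality, the rest of the sum has absolute value at most $1/4$ with probability at least $3/4$. Now $y_t$ is nondecreasing in $\zeta_t$, with slope one on $[-\frac12,\frac12]$. Hence $\mathbb E[\xi_iy_t]\ge1/(30\sqrt K)$. For $i>t$ this expectation is zero.

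Write $\bar y_j$ and $\bar z_j$ for the averages over $B_j$. Summing over $i,t\in B_j$ and using Equation 12, we obtain

$$\sum_{i\in B_j}\mathbb E[\xi_i\bar y_j]\ge\frac{\sqrt K}{60},\qquad|\bar z_j-\bar y_j|\le\varepsilon. \tag{14}$$

**Step 3: timers.** Put $\lambda=1/(\alpha T)$ and $\rho=1-1/T$. A unit with leak $\lambda$ and drive $1$ computes $r_t=1-\rho^t$. For each $\tau\in\{\tau_0,\dots,\tau_N\}$, take a pair with leak $\lambda$ and

$$\nu=\frac3{\alpha w},\qquad\psi_t=6r_t,\qquad d_t=\Lambda(1-r_t-\theta),\qquad\Lambda=\frac{360T}w .$$

Note that $\lambda\Lambda=120\nu$. We claim that $\theta\in[0,1]$ can be chosen so that

$$n_t=6r_t\quad\text{for }t\le\tau,\qquad n_t=0\quad\text{for }t\ge\tau+w. \tag{15}$$

As long as $\tilde p\ge\psi$, we have $p_t=\Lambda(\frac tT\rho^{t-1}-\theta r_t)$, and $\tilde p_t-\psi_t$ equals

$$g(t)=(1-\lambda)\Lambda\Big(\frac tT\rho^{t-1}-\theta r_t\Big)+\lambda\Lambda(\rho^t-\theta)-6r_t .$$

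Choose $\theta$ by solving the linear equation $g(\tau)=0$. Let $x=\tau/T\in[\frac12,1]$. As $C_0\to\infty$, the numbers $\lambda$, $1/T$ and $1/\Lambda$ tend to zero. Hence $\theta-x/(e^x-1)\to0$ and $\rho^\tau-e^{-x}\to0$, uniformly in $x$. On $[\frac12,1]$,

$$e^{-x}+0.15\le e^{-x}(1+x/2)\le\frac x{e^x-1}\le0.78 .$$

For large $C_0$ we therefore have $\rho^\tau+\frac1{10}\le\theta\le1$.

The function $g$ has the form $(A_1+A_2t)\rho^t+A_3$ with $A_2>0$. Its derivative can change sign only from positive to negative. Since $g(0)\ge0=g(\tau)$, we have $g\ge0$ on $[0,\tau]$. Induction on $t$ gives the first half of Equation 15.

At time $\tau$ we have $(1-\lambda)p_\tau\le6+120\nu$, so $p_\tau\le9$. For $t\ge\tau$ we have $d_t\le-\Lambda/10$. Hence $\tilde p_t\le p_t-12\nu$ and $\ell_t\le p_t-3\nu$. Equation 13 gives

$$n_t\le\sigma(p_t-3\nu),\qquad p_{t+1}\le\beta p_t+\alpha\sigma(p_t-3\nu).$$

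Thus $p_t$ falls by at least $3\alpha\nu=9/w$ per step until it is at most $3\nu$. It then stays at most $3\nu$, and $n_t=0$. This proves Equation 15.

Let $n^j,q^j$ belong to the timer for $\tau_j$, and put $b^j=n^j-n^{j-1}$ for $1\le j\le N$. Equation 15 gives three facts:

- $b^j\ge0$ and $\sum_jb^j\le6$;
- $b^j$ vanishes outside $(\tau_{j-1},\tau_j+w)$;
- $b^j=6r\ge2$ on $[\tau_{j-1}+w,\tau_j]$.

The signals $\chi^j=q^j-q^{j-1}=\mathsf Sb^j$ are available for use in drives.

Call $j$ *live* at time $t$ if $\tau_{j-1}<t<\tau_j+2w$. At most two indices are live at once. An index that is not live has $b^j=0$ at the preceding $w$ times, so

$$\sum_{j\text{ not live}}\chi^j_t\le6\beta^w=\delta. \tag{16}$$

On the *core* $[\tau_{j-1}+2w,\tau_j]$ of $B_j$, only $j$ is live, and $\chi^j_t\ge2(1-\beta^w)\ge1+\delta$.

**Step 4: the router.** Delete the constant column from a Sylvester–Hadamard matrix of order $N+1$. The resulting sign matrix $\mathbf H$ satisfies $\mathbf H^\top\mathbf H=(N+1)\mathbf I$ and $\mathbf H^\top\mathbf 1=\mathbf 0$. Take $2(N+1)$ plain units with drives $\mathbf H\boldsymbol\chi_t\pm z_t\mathbf 1$, and define

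$$\mathbf o_t=\frac{\mathbf H^\top\big[\sigma(\mathbf H\boldsymbol\chi_t+z_t\mathbf 1)-\sigma(\mathbf H\boldsymbol\chi_t-z_t\mathbf 1)\big]}{N+1}=\frac{\mathbf H^\top\operatorname{clip}(\mathbf H\boldsymbol\chi_t)}{N+1}.$$

Here clip truncates each entry to $[-z_t,z_t]$. The signal $\mathsf S\mathbf o$ is a linear function of the new units. The coordinates of $\mathbf o$ have three properties.

1. At all times, $|o^j_t|\le1$.
2. On the core of $B_j$, $o^j_t=z_t$. Indeed, $H_{ij}(\mathbf H\boldsymbol\chi_t)_i\ge1\ge z_t$ there, so the clipped vector is $z_t$ times column $j$.
3. If $j$ is not live, then $|o^j_t|\le\delta$.

To prove the third property, set the coordinates of $\boldsymbol\chi_t$ that are not live to zero. By Equation 16, each clipped entry changes by at most $\delta$. Entry $i$ is now a fixed odd function of the at most two live signs in row $i$. Every odd function on $\{\pm1\}^2$ is linear. The clipped vector is thus a combination of live columns, and it is orthogonal to column $j$.

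**Step 5: latches.** A plain unit computes $\psi^j=\mathsf S\sigma(\mathsf So^j)\ge0$. Use it as the second drive of a pair with leak $0$ and parameter $\varepsilon/(\alpha K)$. Call the first variable of this pair $P$. Equation 13 becomes

$$P_{t+1}=P_t+\frac\varepsilon K\,\sigma(\psi^j_t-P_t).$$

Set $Y_j=P_T/\varepsilon\ge0$.

Let $a_t=z_t$ on $B_j$ and $a_t=0$ elsewhere. There are at most $4w$ live times outside the core. By Step 4, $|o^j-a|\le\delta+e$ for a sequence $e\ge0$ with $\sum_te_t\le8w$. Since $\mathsf Sa\ge0$,

$$|\psi^j-\mathsf S^2a|\le\delta+\mathsf S^2e .$$

In each step, $\sigma(P_t-\delta)$ grows by at most $\frac\varepsilon K\sigma(\psi_t^j-\delta)$. Therefore $P_T\le\delta+\frac\varepsilon K(K\bar z_j+8w)$, which gives

$$Y_j\le\bar z_j+17\varepsilon\le2 .$$

In the other direction, $P$ is nondecreasing, so $P_T\ge\frac\varepsilon K\sum_{t\in B_j}(\psi^j_t-P_T)$. Applying Equation 12 twice gives

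$$(1+\varepsilon)Y_j\ge\bar z_j-\frac2{\alpha K}-\delta-\frac{8w}K\ge\bar z_j-18\varepsilon .$$

Hence $|Y_j-\bar y_j|\le21\varepsilon$. Since $\mathbb E|\sum_{i\in B_j}\xi_i|\le\sqrt K$ and $\frac1{60}-21\varepsilon>\frac1{100}$, Equation 14 yields Equation 11.

**Step 6: norms.** By positive homogeneity, each unit may store any positive multiple $\omega$ of its variable. For a pair we use $\omega=1/\kappa$ on the first variable and $\omega=1$ on the second. The second variable counts as having leak $1$.

Put $\pi=\omega\sqrt\lambda$, where $\lambda$ is the variable's leak. Let $\mathbf D$ be the diagonal matrix of the numbers $\sqrt\lambda$. In the coordinates of the stored variables, the recurrent matrix has the form

$$\mathbf V=\mathbf I-\mathbf D^2+\mathbf{DBD}.$$

If a group of variables enters the drives of another group through a matrix $\mathbf L$, the corresponding block of $\mathbf B$ is $(\pi_{\rm target}/\pi_{\rm source})\mathbf L$. The latch variables $P$ have leak zero, and they neither receive nor enter any drive.

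Let $Q=T/K$, so that $N=\Theta(Q)$. The timer variables $p$ have $\pi=\Theta(Q^{-1/2})$. Choose $\pi=Q$ for $r$, $\pi=Q^{-1/2}$ for the router, and $\pi=1$ for all other units. The complete list of connections is as follows.

| Connection | $\lVert\mathbf L\rVert$ | $\pi_{\rm target}/\pi_{\rm source}$ |
|---|---|---|
| $r$ to timer variables $p$ | $O(Q^{3/2})$ | $O(Q^{-3/2})$ |
| $r$ to timer variables $q$ | $O(Q^{1/2})$ | $Q^{-1}$ |
| $u^\pm$ to the units forming $z$ | $O(1)$ | $1$ |
| those units and the timer variables $q$ to the router | $O(Q^{1/2})$ | $Q^{-1/2}$ |
| router to the units $\psi^j$ | $O(Q^{-1/2})$ | $Q^{1/2}$ |
| $\psi^j$ to the second latch variables | $1$ | $1$ |

Every block of $\mathbf B$ thus has norm $O(1)$.

A coefficient of $1$ or of $\xi_{t+1}$ in a drive enters $\mathbf W$ multiplied by $\sqrt2\,\pi\sqrt\lambda$. The unit $r$ and the timers contribute $O(Q/\sqrt{\alpha T})=O(\sqrt T/(K\sqrt\alpha))$ to $\|\mathbf W\|_F$. The units $u^\pm$ contribute $O(\alpha^{-1/2})$, and the units forming $z$ contribute $O(1)$. A latch stores $P$ multiplied by $\Theta(\sqrt{\alpha K})$. These estimates give Equation 10.

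Order the seven groups as follows: $r$, the units $u^\pm$, the units forming $z$, the timers, the router, the units $\psi^j$, and the latches. Every connection points forward. Multiply the states of group $k$ by $\eta^k$, for a small absolute constant $\eta$. This makes $\|\mathbf B\|\le1$ and changes only the constant in Equation 10.

For any vectors $\mathbf a,\mathbf b$, Cauchy–Schwarz now gives

$$|\mathbf a^\top\mathbf V\mathbf b|\le\|(\mathbf I-\mathbf D^2)^{1/2}\mathbf a\|\,\|(\mathbf I-\mathbf D^2)^{1/2}\mathbf b\|+\|\mathbf{Da}\|\,\|\mathbf{Db}\|\le\|\mathbf a\|\,\|\mathbf b\| .$$

So $\|\mathbf V\|\le1$. Rotating each pair back to its neuron coordinates preserves all these norms. We keep the name $\mathbf V$ for the rotated matrix.

**Step 7: orthogonality.** We use the dilation of Egerváry (1954). Emami et al. (2019) use a related dilation for ReLU networks, with extra biases that we must avoid. The matrix

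$$\begin{pmatrix}\mathbf V&(\mathbf I-\mathbf V\mathbf V^\top)^{1/2}\\(\mathbf I-\mathbf V^\top\mathbf V)^{1/2}&-\mathbf V^\top\end{pmatrix}$$

is orthogonal. Take copies $0,\dots,T$ of the state space, with only copy $0$ receiving input. Let this matrix map copies $(0,T)$ to the preactivations of copies $(0,1)$. For $1\le k<T$, let the identity map copy $k$ to the preactivation of copy $k+1$.

The resulting $\mathbf U$ is orthogonal. Copy $k$ is zero at all times $t\le k$. Copy $0$ therefore follows the constructed dynamics through time $T$. This proves the proposition. ∎

To finish the proof of Theorem 2, use the readout $\mathbf v_j^*/(500\sqrt K)$ for every bit in $B_j$, and the zero readout for all other bits. By Equation 11, each block has total score at least

$$\frac2{500\cdot100}-\frac4{500^2}=\frac6{500^2}. \tag{17}$$

By Equation 10, the norm product is

$$O\Big(\frac1{\alpha K}+\frac{\sqrt T}{\alpha K^2}\Big).$$

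Let $m=\min\{\Phi,\alpha T\}$ and $K=\lceil C_2T/m\rceil$. For a large absolute constant $C_2$, the norm product is at most $\mathcal C$ and $K\ge C_0/\alpha$. If $m\ge m_0$ with $m_0$ large, then also $K\le T/C_0$. The total score is $\Omega(T/K)=\Omega(m)$. ∎

### A.3 Proof of Theorem 3

Constants in this section may depend on $\alpha$.

**Upper bound.** Let $\mathbf J=\beta\mathbf I+\alpha\mathbf U$. Then $\mathbf m_{T-k}=\mathbf J^k\mathbf m_T$ and $\|\mathbf m_T\|\le\|\mathbf W\|_F$. The matrix $\mathbf J$ is normal, and its eigenvalues satisfy $|1-\mu|^2=\frac\alpha\beta(1-|\mu|^2)$. Since $x^p(1-x)^k\le(p/k)^p$ on $[0,1]$,

$$\|(\mathbf J-\mathbf I)^p\mathbf J^k\|\le\Big(\frac{\alpha p}{\beta k}\Big)^{p/2}.$$

Put $L=\lceil\log_2(\mathcal CT)\rceil+1$. We may assume $L\le T$, since $\mathcal M\le T$. Consider the expansion

$$\mathbf J^{k+i}=\sum_{p}\binom ip(\mathbf J-\mathbf I)^p\mathbf J^k,\qquad0\le i\le\frac{\sqrt{\beta Lk/\alpha}}{2e}.$$

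As $\binom ip\le(ei/p)^p$, each term with $p\ge L$ has norm at most $2^{-p}$. The traces at all these lags $k+i$ thus lie within $2^{1-L}\|\mathbf W\|_F$ of one subspace of dimension at most $L$.

Keep the first $L$ lags exactly, and cover the rest by consecutive intervals of this kind. For $k\ge L$, each interval increases $\sqrt k$ by $\Omega(\sqrt L)$, so $O(\sqrt{T/L})$ intervals suffice. Lemma 1 then applies to all positions with

$$r=O(\sqrt{TL}),\qquad\delta\le\frac{\|\mathbf W\|_F}{\mathcal C\sqrt T}. \tag{18}$$

It gives $\mathcal M\le O(\sqrt{TL})+2$.

**Lower bound.** Put $L=\min\{\alpha T/8,\frac1{16}\ln(\mathcal CT)\}$ and $r=\lfloor\frac\alpha8\sqrt{LT}\rfloor<T/2$. For $1\le l\le r$, let $\mu_l=(1-L/T)e^{2\pi\mathrm il/T}$. Then

$$|\mu_l-\beta|^2\le(\alpha-L/T)^2+(2\pi l/T)^2\le\alpha^2 .$$

Take $r$ planes, each identified with $\mathbb C$. Give plane $l$ the recurrent multiplier $(\mu_l-\beta)/\alpha$ and the input $\xi_t$. This recurrent matrix is a contraction, and Step 7 above makes it orthogonal. We have $\|\mathbf W\|_F=\sqrt{2r}$.

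Plane $l$ ends in the state $\alpha\sum_{k<T}\mu_l^k\xi_{T-k}$. Together these states equal $\mathbf M\boldsymbol\xi$ for a real $2r\times T$ matrix $\mathbf M$. Discrete sines and cosines are orthogonal, and $(1-L/T)^T\ge e^{-2L}$. The least singular value of $\mathbf M$ is therefore at least $s=\alpha e^{-2L}\sqrt{T/2}$.

Use the rows of the pseudoinverse $\mathbf M^+$ as readouts. They have norm at most $1/s$ and total score $\operatorname{tr}(\mathbf M^+\mathbf M)=2r$. For large $T$, the norm product is at most

$$\frac2\alpha e^{2L}\sqrt{r/T}\le\frac2\alpha e^{3L}T^{-1/4}\le\frac2\alpha(\mathcal CT)^{3/16}T^{-1/4}\le\mathcal C .$$

Hence $\mathcal M\ge2r$, which has the required order. ∎

### A.4 Details of Corollary 1

Noise changes the score of $\mathbf v$ to $s_j(\mathbf v)-\|\mathbf v\|^2$. The bound in Lemma 1 then becomes $r+\delta^2$.

Taking rank zero and using Equation 8 gives $\mathcal N\le(\alpha G)^2T$. When $\beta\le1-2\alpha$, it gives $\mathcal N\le\alpha G^2$, as recorded in Table 1.

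If $\alpha G\ge T^{-1/4}$, then $\Psi=(\alpha GT)^{2/3}\ge\sqrt T$. Use Equation 9 with $E=9(\alpha G)^2T/\beta$ and $\kappa=(n^2/E)^{1/3}$. The interval $I_n$ contributes at most $1+2(nE)^{1/3}$. Summing over $n$ gives $\mathcal N\le23\beta^{-1/3}\Psi$.

For the ReLU lower bound, multiply $\mathbf W$ in Proposition 1 by $C_1/\sqrt{\alpha K}$, and divide each $\mathbf v_j^*$ by the same factor. Then $\|\mathbf v^*_j\|\le1$, so noise lowers the block score in Equation 17 by at most $1/500^2$. The input norm is now

$$O\Big(\frac1{\alpha\sqrt K}+\frac{\sqrt T}{\alpha K^{3/2}}\Big).$$

For $K=\lceil C_2T/\min\{\Psi,\alpha T\}\rceil$ and large $C_2$, this is at most $G$. The total score is again $\Omega(T/K)$.

For linear cells, Equation 18 with $G$ in place of $\mathcal C$ has $\delta\le1$, which gives the upper bound. For the lower bound, divide $\mathbf W$ in Appendix A.3 by $s$. Then $\|\mathbf W\|_F\le G$, and all $2r$ singular values of $\mathbf M$ are at least one. The rows of $\mathbf M^+/2$ have total noisy score at least $\frac34(2r)-\frac14(2r)=r$. ∎
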